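\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage[paper=letterpaper, margin=1in]{geometry}
\usepackage[authoryear]{natbib}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[shortlabels]{enumitem}

\newcommand{\bR}{{\mathbb R}}
\newcommand{\bZ}{{\mathbb Z}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dive}{div}

\theoremstyle{definition}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\title{The Taylor expansion of the gradient of the biconjugate:\\ An exact criterion, a counterexample and the velocity field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A convex potential $\phi$ can be perturbed within the class of convex functions by forming the biconjugate $(\phi+th)^{**}$. Salim proved that its gradient equals $\nabla\phi+t\nabla h$ for small $t$, at every point where the Hessian of $\phi$ is positive definite and for every $C^2$ test function $h$.

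We remove the assumption on the Hessian. We give a necessary and sufficient condition for the first-order expansion of the gradient to hold at a point, for test functions of class $C^1$ and of class $C^{1,\alpha}$, $0<\alpha\le1$. The condition compares the subgradients of $\phi$ at no more than $d+1$ points at a time. In every dimension $d\ge2$, it can fail on a set of positive measure for a $C^\infty$ strictly convex function. This disproves the claim that strict convexity yields the expansion almost everywhere. Nevertheless, the formula for the velocity field of the transported measure, which motivated the expansion, holds for every strictly convex potential when the source density has bounded variation.
\end{abstract}

\section{Introduction}

\subsection{Mathematical context}

Optimal transport maps for the quadratic cost are gradients of convex functions \citep{brenier}. To vary such a map $\nabla\phi$, one would like to replace $\phi$ by $\phi+th$, where $h$ is a test function. This sum need not be convex, so one takes its convex envelope
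\[
\phi_t:=(\phi+th)^{**},
\]
where ${}^*$ is the Fenchel transform. The first variation of a single Fenchel transform is classical, and underlies the proofs of \citet{gangbo} and \citet{gm}. For the gradient of the double transform, the expected formula is
\begin{equation}\label{eq:goal}
\nabla\phi_t(x)=\nabla\phi(x)+t\nabla h(x)+o(t).
\end{equation}
\citet{salim} studied \eqref{eq:goal} in order to find a velocity field at $t=0$ for the curve of pushforward measures $\nu_t:=\nabla\phi_t\#\mu$. His Proposition~1, obtained with the help of GPT-5-pro, assumes that $\nabla^2\phi(x)$ exists and is positive definite, and that $h\in C_c^2(\bR^d)$. It states that, for small $|t|$, $\phi_t(x)=\phi(x)+th(x)$ and \eqref{eq:goal} holds with no remainder.

His Proposition~2 asserts \eqref{eq:goal} at almost every (a.e.) $x$ for every strictly convex $\phi$. Its proof uses that such a function has a positive definite Hessian a.e. This is not so: consider a primitive of a strictly increasing singular function. The validity of \eqref{eq:goal} at degenerate points was therefore left open.

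\subsection{Related work}

The regularity of a convex envelope in the space variable was studied by \citet{gr} and \citet{kk}. We use the description of the envelope by contact points on which these works rest. In the perturbation parameter, derivatives are known for particular functionals. For the volume this is Aleksandrov's variational lemma \citep[Lemma~7.5.3]{schneider}, of which \citet{ulivelli} gives a weighted version for convex functions. For the Monge--Amp\`ere energy, see \citet{bb} in the complex setting and \citet[Theorem~1.3]{le} in the real one. These results do not expand the gradient of the envelope. The closest result that we know remains that of \citet{salim}.

\subsection{Contribution}

We prove three results.
\begin{itemize}
\item \emph{An exact criterion.} Proposition~\ref{prop:main} characterizes, in terms of $\phi$ alone, when \eqref{eq:goal} holds at $x$ for all $h\in C_c^{1,\alpha}$, and when it holds for all $h\in C_c^1$. As a consequence, \eqref{eq:goal} holds for $C^1$ test functions at nondegenerate points, and a.e. for separable or radial strictly convex potentials, however degenerate. Salim's exact identity is one case of a family of rates (Proposition~\ref{prop:examples}).
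\item \emph{A counterexample.} If $d\ge2$, then \eqref{eq:goal} can fail on a set of positive measure with $\phi$ smooth and strictly convex. On this set the Hessian can be any prescribed nonzero singular positive semidefinite matrix (Proposition~\ref{prop:counter}).
\item \emph{The velocity field.} The expected derivative of $\nu_t$ is correct for every strictly convex $\phi$ if the density of $\mu$ has locally bounded variation. A one-sided formula holds for every convex $\phi$ (Proposition~\ref{prop:velocity}). Lipschitz densities are thus allowed, and by Proposition~\ref{prop:counter} no weaker modulus of continuity is enough.
\end{itemize}

\subsection{Outline}

Section~\ref{sec:main} contains the criterion and its consequences. The counterexample is built in Section~\ref{sec:counter} and the velocity field is computed in Section~\ref{sec:velocity}. Section~\ref{sec:ccl} concludes.

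\section{Main mathematical result}\label{sec:main}

Throughout, $\phi:\bR^d\to\bR$ is convex, $h$ is continuous with compact support, and $M:=\|h\|_\infty$. The function $\phi_t$ is the largest convex minorant of $\phi+th$, so $|\phi_t-\phi|\le|t|M$. We write $\partial$ for the subdifferential, $B_r$ for the open ball of radius $r$ around $0$, and
\[
[\nabla h]_\alpha:=\sup_{y\ne y'}\frac{\|\nabla h(y)-\nabla h(y')\|}{\|y-y'\|^\alpha},\qquad 0\le\alpha\le1.
\]
When $y,y'$ are restricted to $B_r$ we write $[\nabla h]_{\alpha,r}$. We will use that if finite convex functions converge pointwise to a finite function, then their gradients converge a.e. and are locally uniformly bounded \citep[Theorems~10.6, 24.5 and~25.5]{roc}.

We call $x$ \emph{regular} if $\phi$ is differentiable at $x$ and lies strictly above its tangent plane at $x$ at all other points. This holds wherever the Hessian exists and is positive definite. It holds a.e. if $\phi$ is strictly convex. Since $\phi_t$ is not known in advance to be differentiable at $x$, we read \eqref{eq:goal} as $R_h(t)=o(t)$, where
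\[
R_h(t):=\sup\big\{\|q-\nabla\phi(x)-t\nabla h(x)\|:\ q\in\partial\phi_t(x)\big\}.
\]

A \emph{cell} at $x$ is a family $\sigma=(y_i,p_i)_{0\le i\le n}$ with $0\le n\le d$, where the $y_i$ are distinct points at distance at most $1$ from $x$, and
\[
x\in\conv\{y_0,\dots,y_n\},\qquad p_i\in\partial\phi(y_i).
\]
We set
\[
r(\sigma):=\max_i\|y_i-x\|,\qquad e(\sigma):=\max_i\|p_i-\nabla\phi(x)\|,\qquad s_\alpha(\sigma):=\max_{i\ne j}\frac{\|p_i-p_j\|}{\|y_i-y_j\|^\alpha},
\]
with $s_\alpha(\sigma)=0$ if $n=0$. Finally, for $t\ge0$,
\[
\Omega_\alpha(t):=\sup\{e(\sigma):\ \sigma\text{ is a cell at }x,\ s_\alpha(\sigma)\le t\}.
\]
Thus $\Omega_\alpha$ measures how far the slopes at points surrounding $x$ can be from the slope at $x$, when they nearly agree with each other.

\begin{proposition}\label{prop:main}
Let $x$ be a regular point of $\phi$. The following hold as $t\to0$.
\begin{enumerate}[(a)]
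\item Let $0<\alpha\le1$. Then \eqref{eq:goal} holds for every $h\in C_c^{1,\alpha}(\bR^d)$ if and only if $\Omega_\alpha(t)=o(t)$.
\item Equation \eqref{eq:goal} holds for every $h\in C_c^1(\bR^d)$ if and only if $\Omega_0(t)=O(t)$.
\item If \eqref{eq:goal} holds for every $h\in C_c^2(\bR^d)$, then $\Omega_1(t)=O(t)$.
\end{enumerate}
\end{proposition}

\begin{remark}
No second derivative of $\phi$ appears in the statement. The argument of \citet{salim} shows that $\phi_t$ touches $\phi+th$ at $x$. At a degenerate point this can be false for every $t>0$, and we work instead with contact points around $x$. For necessity we interpolate jets in the manner of \citet{whitney}, with the weights of \citet{shepard}, and then use a gliding hump argument.
\end{remark}

\begin{proof}
After a translation and the subtraction of an affine function, $x=0$, $\phi(0)=0$, $\nabla\phi(0)=0$, and $\phi>0$ away from $0$. By convexity, for each $r>0$ there is $c_r>0$ such that
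\begin{equation}\label{eq:growth}
\phi(y)\ge c_r\|y\|\qquad\text{for }\|y\|\ge r.
\end{equation}
Moreover, for any sequence of cells,
\begin{equation}\label{eq:shrink}
s_\alpha(\sigma_k)\to0\quad\Longrightarrow\quad r(\sigma_k)\to0\ \text{ and }\ e(\sigma_k)\to0.
\end{equation}
Indeed, the points and slopes are bounded. Along any convergent subsequence, the limit points share a subgradient $p$ and contain $0$ in their convex hull. The set $\{y:p\in\partial\phi(y)\}$ is convex, so $p\in\partial\phi(0)=\{0\}$. Hence all the limit points minimize $\phi$, and they equal $0$.

\paragraph{1) The contact cell.}
Let $h\in C_c^1$ and $q\in\partial\phi_t(0)$. Then $\langle q,y\rangle\le\phi(y)+2|t|M$ for all $y$. Since $\phi(y)=o(\|y\|)$, we get $q\to0$ as $t\to0$, uniformly in the choice of $q$. Define
\[
g(y):=\phi(y)+th(y)-\phi_t(0)-\langle q,y\rangle\ge0.
\]
Fix $r\in(0,1)$. By \eqref{eq:growth}, for small $|t|$ we have $g(y)\ge c_r\|y\|/2$ outside $B_r$. So $Z:=\{g=0\}$ is a compact subset of $B_r$.

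Suppose that $0\notin\conv Z$, and choose $\xi$ with $\langle\xi,y\rangle>1$ on $Z$. On the closed set $\{\langle\xi,y\rangle\le1\}$, the function $g$ is positive and grows at least linearly. Hence, for some $\theta>0$, $g(y)\ge\theta(1-\langle\xi,y\rangle)$ on all of $\bR^d$. This gives an affine minorant of $\phi+th$ with value $\phi_t(0)+\theta$ at $0$, which is impossible.

By Carath\'eodory's theorem, $0$ is therefore a convex combination of distinct points $y_0,\dots,y_n\in Z$, with $n\le d$. Each $y_i$ minimizes $g$, so
\begin{equation}\label{eq:contact}
p_i:=q-t\nabla h(y_i)\in\partial\phi(y_i).
\end{equation}
We call $\sigma=(y_i,p_i)_i$ a contact cell. It satisfies $r(\sigma)<r$ and $s_\alpha(\sigma)\le|t|[\nabla h]_{\alpha,r}$.

\paragraph{2) Sufficiency.}
Since $q-t\nabla h(0)=p_0+t(\nabla h(y_0)-\nabla h(0))$, for each fixed $r$ and small $|t|$ we have
\[
R_h(t)\le\Omega_\alpha\big(|t|[\nabla h]_{\alpha,r}\big)+|t|[\nabla h]_{\alpha,r}\,r^\alpha.
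\]
Divide by $|t|$, let $t\to0$, and then let $r\to0$. This proves sufficiency in (a). It also proves sufficiency in (b), because $[\nabla h]_{0,r}\to0$.

\paragraph{3) A sequence of bad cells.}
Now assume that the condition on $\Omega_\alpha$ fails, with $\alpha=0$ in (b) and $\alpha=1$ in (c). There are positive numbers $s_k\to0$ and cells $\sigma_k$ with $s_\alpha(\sigma_k)\le s_k$, for which $e_k:=e(\sigma_k)$ behaves as follows.
\begin{itemize}
\item In case (a), $\inf_k e_k/s_k>0$. We set $t_k:=s_k$.
\item In cases (b) and (c), $e_k/s_k\to\infty$. We set $t_k:=\sqrt{s_ke_k}$, so that $s_k/t_k\to0$.
\end{itemize}
Let $r_k:=r(\sigma_k)$. By \eqref{eq:shrink}, in all cases $r_k\to0$, $t_k\to0$, $s_k/t_k$ is bounded, and
\begin{equation}\label{eq:scales}
\inf_k\frac{e_k}{t_k}>0,\qquad \varepsilon_k:=\frac{s_kr_k^\alpha}{t_k}\to0.
\end{equation}
The slopes of $\sigma_k$ differ from each other by at most $2s_kr_k^\alpha=o(e_k)$. So we may assume that they all have norm at least $e_k/2$. In particular, $0$ is not one of the points of $\sigma_k$.

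\paragraph{4) A perturbation adapted to one cell.}
We drop the index $k$ in this step, and $C$ denotes constants depending only on $d$. Set
\[
q:=p_0,\qquad\psi(y):=\phi(y)-\phi(y_0)-\langle q,y-y_0\rangle\ge0,\qquad\tau:=\tfrac13\min_i\|y_i\|.
\]
We construct $K\in C_c^\infty(B_{2r})$ such that
\begin{equation}\label{eq:K}
\begin{gathered}
K\le\psi,\qquad K(y_i)=\psi(y_i)\ \text{ for all }i,\qquad[\nabla K]_\alpha\le Cs,\\
K\text{ is affine on }B_\tau,\qquad\psi-K\ge s\tau^{1+\alpha}\ \text{ on }B_\tau.
\end{gathered}
\end{equation}
The affine functions $L_i(y):=\psi(y_i)+\langle p_i-q,y-y_i\rangle$ lie below $\psi$. We have $\|\nabla L_i-\nabla L_j\|\le s\|y_i-y_j\|^\alpha$ and, by convexity,
\[
0\le(L_j-L_i)(y_j)\le\langle p_j-p_i,y_j-y_i\rangle\le s\|y_i-y_j\|^{1+\alpha}.
\]
The weights $\theta_i(y):=\|y-y_i\|^{-2}/\sum_j\|y-y_j\|^{-2}$ extend to a smooth partition of unity on $\bR^d$ with $\theta_i(y_i)=1$. Hence $K_0:=\sum_i\theta_iL_i$ is smooth, lies below $\psi$, and equals $\psi$ at each $y_i$.

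Let $y$ be distinct from the $y_i$. Put $D_i:=\|y-y_i\|$ and $D=D(y):=\min_iD_i$, and choose $j$ with $D_j=D$. At $y$ we have $\|\nabla^m\theta_i\|\le CD^{2-m}D_i^{-2}$ for $m=0,1,2$. Since $\|y_i-y_j\|\le2D_i$, we also have $|L_i-L_j|\le CsD_i^{1+\alpha}$ and $\|\nabla L_i-\nabla L_j\|\le CsD_i^\alpha$. Leibniz's rule applied to $K_0-L_j=\sum_i\theta_i(L_i-L_j)$ gives
\begin{equation}\label{eq:shepard}
\|\nabla K_0(y)-\nabla L_j\|\le CsD^\alpha,\qquad\|\nabla^2K_0(y)\|\le CsD^{\alpha-1}.
\end{equation}
It follows that $[\nabla K_0]_\alpha\le Cs$. Indeed, if $\|y-y'\|\le D(y)/2$, integrate the second bound along $[y,y']$. Otherwise $D(y)$, $D(y')$ and the distance between the two nearest points of the cell are all at most $6\|y-y'\|$, and the first bound applies.

Fix $\chi\in C_c^\infty(B_2)$ with $0\le\chi\le1$ and $\chi=1$ on $B_1$. Let $K_1:=\chi(\cdot/r)K_0$. As $\psi\ge0$, we still have $K_1\le\psi$, with equality at each $y_i$. Both $K_0$ and $\nabla K_0$ vanish at $y_0$, by \eqref{eq:shepard} and $L_0=0$. So $|K_0|\le Csr^{1+\alpha}$ and $\|\nabla K_0\|\le Csr^\alpha$ on $B_{2r}$, which gives $[\nabla K_1]_\alpha\le Cs$.

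Let $L$ be the tangent plane of $K_1$ at $0$. On $B_{2\tau}$ we have $|L-K_1|\le C_1s\tau^{1+\alpha}$ and $\|\nabla L-\nabla K_1\|\le C_1s\tau^\alpha$, with $C_1=C_1(d)$. Therefore
\[
K:=K_1+\chi(\cdot/\tau)\big(L-K_1-(C_1+1)s\tau^{1+\alpha}\big)
\]
satisfies \eqref{eq:K}.

\paragraph{5) Summing the perturbations.}
Let $q_k,\psi_k,\tau_k,K^{(k)}$ be the objects attached to $\sigma_k$, and let $h_k:=-K^{(k)}/t_k$. Then $[\nabla h_k]_\alpha\le Cs_k/t_k$ and $\|h_k\|_{C^1}\le C\varepsilon_k$. We extract a subsequence one term at a time so that, after relabeling and with $H_k:=\sum_{j<k}h_j$, for all $k\ge2$,
\begin{gather}
2r_k<\tau_{k-1},\qquad\varepsilon_k\le2^{-k},\label{eq:nest}\\
t_j\|h_k\|_\infty\le2^{j-k}s_j\tau_j^{1+\alpha}\quad\text{for all }j<k,\label{eq:later}\\
\|q_k\|+2t_k\|\nabla H_k\|_\infty\le c_{\tau_{k-1}}.\label{eq:earlier}
\end{gather}
Then $h:=\sum_kh_k\in C_c^1$. In case (c) we also require $s_k/t_k\le2^{-k}$, so that $h\in C_c^2$.

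In case (a), let us check that $h\in C^{1,\alpha}$. Take $y\ne0$ and $\|y'\|\le\|y\|$, and let $k$ be the first index with $\|y\|\ge\tau_k$. The terms $h_j$ with $j<k$ have the same gradient at $y$ and $y'$. The terms $j=k$ and $j=k+1$ contribute $O(\|y-y'\|^\alpha)$ to $\nabla h(y)-\nabla h(y')$. The later terms contribute nothing unless $\|y'\|<\tau_{k+1}$. In that event $\|y-y'\|\ge\tau_k/2$, and their total contribution is $O(\sum_{j\ge k+2}r_j^\alpha)=O(\tau_k^\alpha)$, because the $r_j$ decrease geometrically. These bounds are uniform in $y$ and $y'$.

\paragraph{Conclusion.}
Fix $k\ge2$ and let $y_i$ be the points of $\sigma_k$. On $B_{\tau_{k-1}}$, the function $H_k$ equals an affine function $a_k$. Set $\lambda_k(y):=\phi(y_0)+\langle q_k,y-y_0\rangle+t_ka_k(y)$. Then
\begin{equation}\label{eq:three}
\phi+t_kh-\lambda_k=(\psi_k-K^{(k)})+t_k(H_k-a_k)+t_k\sum_{j>k}h_j.
\end{equation}
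On $B_{\tau_{k-1}}$ the second term vanishes. The third is supported in $B_{\tau_k}$, where by \eqref{eq:K} and \eqref{eq:later} its absolute value is at most the first term. So \eqref{eq:three} is nonnegative on $B_{\tau_{k-1}}$, and it vanishes at each $y_i$. Outside this ball, $K^{(k)}$ and the third term vanish. There we use $\psi_k(y)\ge\phi(y)-\langle q_k,y\rangle$ and $|H_k-a_k|(y)\le2\|\nabla H_k\|_\infty\|y\|$. By \eqref{eq:growth} and \eqref{eq:earlier}, \eqref{eq:three} is again nonnegative.

Thus $\lambda_k$ is an affine minorant of $\phi+t_kh$ that touches it at points whose convex hull contains $0$. It follows that $\phi_{t_k}(0)=\lambda_k(0)$ and $q_k+t_k\nabla a_k\in\partial\phi_{t_k}(0)$. Since $\nabla a_k\to\nabla h(0)$,
\[
\frac{R_h(t_k)}{t_k}\ge\frac{\|q_k\|}{t_k}-o(1)\ge\frac{e_k}{2t_k}-o(1).
\]
By \eqref{eq:scales}, Equation \eqref{eq:goal} fails for $h$.
\end{proof}

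\begin{remark}
If $\phi$ is differentiable near $x$, then $\phi_t$ is differentiable at $x$ for small $|t|$, so the proposition concerns ordinary gradients. Indeed, any affine function supporting $\phi_t$ at $x$ touches $\phi+th$ at those points of a given contact cell that carry positive weight. This determines its slope.
\end{remark}

We now check the criterion in concrete cases. We say that $\phi$ satisfies the \emph{angle condition} at $x$ if, for some $\gamma>0$, all $y$ near $x$ and all $p\in\partial\phi(y)$,
\[
\langle p-\nabla\phi(x),y-x\rangle\ge\gamma\|p-\nabla\phi(x)\|\,\|y-x\|.
\]
This is a one-point version of the $\delta$-monotonicity studied by \citet{km}. It is automatic if $d=1$.

\begin{proposition}\label{prop:examples}
\begin{enumerate}[(a)]
\item If the angle condition holds at a regular point $x$, then \eqref{eq:goal} holds at $x$ for all $h\in C_c^1$.
\item Let $\phi$ be strictly convex, and either separable, $\phi(y)=\sum_jg_j(y^{j})$ with $y=(y^1,\dots,y^d)$, or radial, $\phi(y)=g(\|y\|)$. Then for a.e. $x$, \eqref{eq:goal} holds for all $h\in C_c^1$.
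\item Suppose that, for some $m>1$, some $c,C>0$ and all $y$ near $x$,
\[
c\|y-x\|^m\le\phi(y)-\phi(x)-\langle\nabla\phi(x),y-x\rangle\le C\|y-x\|^m.
\]
Then \eqref{eq:goal} holds for all $h\in C_c^1$. Let $h\in C_c^{1,\alpha}$ with $0<\alpha\le1$. If $\alpha<m-1$, then $R_h(t)=O(|t|^{(m-1)/(m-1-\alpha)})$. If $\alpha\ge m-1$, then $R_h(t)=0$ and $\phi_t(x)=\phi(x)+th(x)$ for small $|t|$.
\end{enumerate}
\end{proposition}

\begin{proof}
By \eqref{eq:shrink} and Proposition~\ref{prop:main}(b), the expansion for $h\in C^1_c$ follows once $e(\sigma)\le Cs$ for all cells with $r(\sigma)$ and $s:=s_0(\sigma)$ small.

(a) Normalize as before and write $0=\sum_i\lambda_iy_i$ as a convex combination. Then
\[
\gamma\min_i\|p_i\|\sum_i\lambda_i\|y_i\|\le\sum_i\lambda_i\langle p_i,y_i\rangle=\sum_i\lambda_i\langle p_i-p_0,y_i\rangle\le s\sum_i\lambda_i\|y_i\|.
\]
If the last sum vanishes, then some $y_i=0$ and $p_i=0$. In both cases $e(\sigma)\le(1+1/\gamma)s$.

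(b) The computation in (a) does not require distinct points. For separable $\phi$, it applies to each coordinate with $\gamma=1$, at every point of differentiability.

For radial $\phi$, take $x\ne0$ such that the right derivative $g'$ is differentiable at $\|x\|$. This holds for a.e. $x$, and such a point is regular. We have $p_i=a_iy_i/\|y_i\|$, where $a_i\in\partial g(\|y_i\|)$ is close to $g'(\|x\|)>0$. So $|a_i-a_j|\le s$, and the directions of the $y_i$ are within $Cs$ of each other, hence within $Cs$ of the direction of $x$. Consequently
\[
(1-Cs)\min_i\|y_i\|\le\|x\|\le\max_i\|y_i\|.
\]
By monotonicity, $\max_ia_i\ge g'(\|x\|)$ and $\min_ia_i\le g'(\|x\|+Cs)\le g'(\|x\|)+C's$. This gives $e(\sigma)\le C''s$.

(c) The point $x$ is regular by convexity. Normalize again. For small $y$ and $0\ne p\in\partial\phi(y)$,
\[
\langle p,y\rangle\ge\phi(y)\ge c\|y\|^m,\qquad\|p\|\,\|y\|\le\phi\big(y+\|y\|p/\|p\|\big)\le2^mC\|y\|^m.
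\]
So the angle condition holds. If $h\in C_c^{1,\alpha}$, then by (a) and \eqref{eq:contact} a contact cell of radius $r=r(\sigma)$ satisfies
\[
cr^{m-1}\le e(\sigma)\le C'|t|r^\alpha,\qquad\|q-t\nabla h(0)\|\le C'|t|r^\alpha.
\]
If $\alpha<m-1$, then $r=O(|t|^{1/(m-1-\alpha)})$, which gives the rate. Otherwise $r=0$ for small $|t|$, so $0$ is a contact point and $q=t\nabla h(0)$.
\end{proof}

A positive definite Hessian gives the hypothesis of (c) with $m=2$. Taking $\alpha=1$, we recover both identities of \citet[Proposition~1]{salim}.

\section{Strict convexity is not enough}\label{sec:counter}

By Proposition~\ref{prop:examples}(b), the a.e. statement of \citet[Proposition~2]{salim} is true for $d=1$. We show that it is false in all other dimensions. Write $B:=B_1$, and $|E|$ for the Lebesgue measure of $E$.

\begin{proposition}\label{prop:counter}
Let $d\ge2$, let $A\ne0$ be a singular symmetric positive semidefinite matrix, and let $\eta>0$. Let $\omega$ be a concave modulus of continuity with $\omega(r)/r\to\infty$ as $r\to0$. There exist a strictly convex $\phi\in C^\infty(\bR^d)$, a function $h\in C_c^\infty(\bR^d)$ and positive numbers $t_k\to0$ with the following properties.
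\begin{enumerate}[(a)]
\item On a set $E\subset B$ with $|B\setminus E|\le\eta$, we have $\nabla^2\phi=A$ and
\begin{equation}\label{eq:blow}
\frac{\|\nabla\phi_{t_k}(x)-\nabla\phi(x)\|}{t_k}\longrightarrow\infty.
\end{equation}
\item There is a probability density $\rho$, vanishing outside $B$ and with $|\rho(x)-\rho(y)|\le C\omega(\|x-y\|)$, for which the sequence $t_k^{-1}\int(\nabla\phi_{t_k}-\nabla\phi)\rho\,dx$ is unbounded.
\end{enumerate}
There is also a strictly convex, nonsmooth $\phi$ for which \eqref{eq:blow} holds a.e. in $B$, with the same $h$ and another sequence $t_k\to0$.
\end{proposition}

\begin{remark}
The mechanism is that of the Schwarz lantern, known in finite elements through the maximum angle condition \citep{ba}. Interpolating a smooth function on a flat cell of length $\ell$ and width $w$ can create a transverse slope of order $\ell^2/w$. We insert such cells in $\phi$ at infinitely many scales. The ratio $\ell^2/w$ does not depend on the amplitude of the inserted pattern, which is why $\phi$ can be smooth.
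\end{remark}

\begin{proof}
Choose an orthonormal basis $(\mathbf e_j)$ in which $A$ is diagonal, with $A_{11}=0$ and $\kappa:=A_{22}>0$. Let $h(x):=-\chi(x)x_1^2$, with the cutoff $\chi$ of the previous section.

\paragraph{1) A periodic pattern.}
Let $\beta_0(s):=\{s\}(1-\{s\})$, where $\{s\}$ is the fractional part. The function $s^2+\beta_0(s)$ is the piecewise affine interpolant of $s^2$ at the integers. For $0<\varepsilon<1/10$, let $\beta$ be the convolution of $\beta_0$ with an even mollifier supported in $(-\varepsilon,\varepsilon)$. Then $\beta$ is even and $1$-periodic, $0\le\beta\le1/4$, $|\beta-\beta_0|\le\varepsilon$, and
\[
\beta'(s)=1-2\{s\}\qquad\text{if }\dist(s,\bZ)>\varepsilon.
\]
The function $P(s):=s^2+\beta(s)$ is smooth, nonnegative and convex, and $P''(s)=0$ if $\dist(s,\bZ)>\varepsilon$. It is affine on no interval of length $2$. Define
\[
b(X,Y):=\beta(X+Y)+\beta(X-Y),\qquad m(Y):=\min_Xb(X,Y).
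\]
The function $m$ is periodic and semiconcave, so it has a second-order Taylor expansion a.e. For $\Lambda>0$, let $T$ be the set of points $Y_0$ with $\dist(2Y_0,\bZ)>3\varepsilon$ at which $m$ is differentiable and
\begin{equation}\label{eq:parab}
m(Y)\ge m(Y_0)+m'(Y_0)(Y-Y_0)-\Lambda(Y-Y_0)^2\qquad\text{for all }Y\in\bR.
\end{equation}
Since $m$ is bounded, a.e. $Y_0$ satisfies \eqref{eq:parab} for some $\Lambda$. We fix $\Lambda=\Lambda(\varepsilon)$ so that the $1$-periodic set $T$ satisfies $|[0,1]\setminus T|\le7\varepsilon$. We claim that
\begin{equation}\label{eq:gap}
|m'(Y)-\partial_Yb(X,Y)|\ge2\varepsilon\qquad\text{if }Y\in T\text{ and }\dist(X\pm Y,\bZ)>\varepsilon\text{ for both signs}.
\end{equation}
Let $z:=\{2Y\}$ and let $X_*$ minimize $b(\cdot,Y)$. As $\partial_X^2b(X_*,Y)\ge0$, one of the numbers $X_*\pm Y$ is within $\varepsilon$ of $\bZ$. Since $b$ is even in $X$, we may assume that $X_*-Y\in\theta+\bZ$ with $|\theta|\le\varepsilon$. Then $\{X_*+Y\}=z+\theta$. Using $\partial_Xb(X_*,Y)=0$, we find
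\[
m'(Y)=\partial_Yb(X_*,Y)=2\beta'(X_*+Y)=2-4z-4\theta.
\]
On the other hand, $\partial_Yb(X,Y)=-2(\{X+Y\}-\{X-Y\})$ equals $-2z$ or $2-2z$. The difference has absolute value at least $2\min(z,1-z)-4\varepsilon\ge2\varepsilon$, which is \eqref{eq:gap}.

\paragraph{2) Inserting the pattern.}
Let $\psi$ be the sum of $\frac12\langle Ax,x\rangle$ and a finite convex function. Assume that $\nabla^2\psi=A$ on an open set $U\subset B$. Take $\ell,w\in(0,1)$ and $0<a\le\kappa w^2/(2\Lambda)$. With $X=x_1/\ell$ and $Y=x_2/w$, define
\[
\widetilde\psi:=\psi+aP(X+Y)+aP(X-Y),\qquad t:=2a/\ell^2,\qquad f:=\widetilde\psi+th,\qquad u:=f^{**}.
\]
By the choice of $t$,
\begin{equation}\label{eq:f}
f=\psi+a\big(2Y^2+b(X,Y)\big)+t(1-\chi)x_1^2.
\end{equation}
We have $\nabla^2\widetilde\psi=A$ on the open set $U':=\{x\in U:\dist(X\pm Y,\bZ)>\varepsilon\}$. Let $E'$ be the set of $x\in U'$ such that $Y\in T$, the segment $x+[-\ell,\ell]\mathbf e_1$ lies in $U$, and $u$ is differentiable at $x$. Integrating first in $x_2$ gives
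\begin{equation}\label{eq:loss}
|U\setminus E'|\le C_d\,\varepsilon+|\{x\in U:\dist(x,\partial U)\le\ell\}|.
\end{equation}
The last term tends to $0$ with $\ell$, and the bound is independent of $w$ and $a$.

Fix $x^0\in E'$, let $Y_0:=x_2^0/w$, and set
\[
\Gamma:=\psi+a\big(2Y^2+m(Y_0)+m'(Y_0)(Y-Y_0)-\Lambda(Y-Y_0)^2\big).
\]
This function is convex by the bound on $a$. It lies below $f$ by \eqref{eq:parab} and \eqref{eq:f}. So $\Gamma\le u$. On the segment $x^0+[-\ell,\ell]\mathbf e_1$, the function $\Gamma$ is affine because $A_{11}=0$. Each half of this segment covers a period of $b(\cdot,Y_0)$, so it contains a point where $\Gamma=f$. Convexity of $u$ now gives $u(x^0)=\Gamma(x^0)$, and hence $\nabla u(x^0)=\nabla\Gamma(x^0)$. By \eqref{eq:gap},
\begin{equation}\label{eq:onestep}
\frac{|\partial_2u-\partial_2\widetilde\psi|}{t}=\frac{\ell^2}{2w}\,|m'(Y)-\partial_Yb(X,Y)|\ge\frac{\varepsilon\ell^2}{w}\qquad\text{on }E'.
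\end{equation}

\paragraph{3) An oscillating weight.}
This step is needed only for (b). Let $N:=(f-u)/a$. Since $\psi+2aY^2$ is a convex minorant of $f$, we have $0\le N\le1/2$ on $B$. On $E'$ we have $N=b-m$.

If $\beta$ is replaced by $\beta_0$, then $b(\cdot,Y)$ is concave between its kinks, and its minimum is $\beta_0(2Y)$. So $|N-N_0|\le4\varepsilon$ on $E'$, where
\[
N_0:=\beta_0(X+Y)+\beta_0(X-Y)-\beta_0(2Y)\in[0,1/2].
\]
The Fourier series $\beta_0(s)=\frac16-\sum_{n\ge1}\frac{\cos(2\pi ns)}{\pi^2n^2}$ yields
\begin{equation}\label{eq:fourier}
\int_0^1N_0\cos(4\pi Y)\,dY=\frac{2-\cos(4\pi X)}{4\pi^2}\ge\frac1{4\pi^2}.
\end{equation}
Fix $0\le\xi\in C_c^\infty(B)$ with $\int\xi=1$. There is $\eta_0>0$, depending only on $\xi$, such that $\int\xi|N-N_0|\le1/(8\pi^2)$ whenever $\varepsilon\le\eta_0$ and $|B\setminus E'|\le\eta_0$. Assume these two bounds, and set $\zeta:=\omega(w)\,\xi\sin(4\pi Y)$. By concavity of $\omega$,
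\begin{equation}\label{eq:zeta}
|\zeta(x)-\zeta(y)|\le C\omega(w)\min(1,\|x-y\|/w)\le C\omega(\|x-y\|),
\end{equation}
with $C$ depending only on $\xi$. On $B$ we have $\partial_2(u-\widetilde\psi)=-a\,\partial_2N$. We integrate by parts, and then average over the periods in $Y$ using \eqref{eq:fourier}. For fixed $\ell$ and all small $w$, uniformly in $a$, this gives
\begin{equation}\label{eq:weight}
\frac1t\int\zeta\,\partial_2(u-\widetilde\psi)\,dx=\frac{\ell^2\omega(w)}{2w}\Big(4\pi\int\xi N\cos(4\pi Y)\,dx+O(w)\Big)\ge\frac{\ell^2\omega(w)}{16w}.
\end{equation}

\paragraph{4) Stability.}
Keep all the parameters fixed. As $\delta\downarrow0$, the functions $(f+\delta(1+\|x\|^2))^{**}$ decrease to a convex function lying between $u$ and $f$, hence to $u$. Suppose that $\phi$ is convex and
\begin{equation}\label{eq:close}
0\le\phi-\widetilde\psi\le\delta(1+\|x\|^2).
\end{equation}
Then $u\le\phi_t\le(f+\delta(1+\|x\|^2))^{**}$. By the convergence of gradients of convex functions, the quantity
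\begin{equation}\label{eq:stab}
\frac1t\int_B\big(\|\nabla\phi-\nabla\widetilde\psi\|+\|\nabla\phi_t-\nabla u\|\big)\,dx
\end{equation}
tends to $0$ with $\delta$, uniformly over all such $\phi$.

\paragraph{5) Iteration.}
We may assume that $\eta\le\eta_0$. Start from $\psi_0:=\frac12\langle Ax,x\rangle$ and $U_0:=B$. At stage $k\ge1$, apply Step 2 to
\[
\psi:=\psi_{k-1}+a\sum_{j=1}^dP(kx_j),\qquad U:=\{x\in U_{k-1}:\dist(kx_j,\bZ)>\varepsilon\text{ for all }j\}.
\]
Denote the resulting $\widetilde\psi,U',E',t,\zeta$ by $\psi_k,U_k,E_k,t_k,\zeta_k$. The parameters are chosen in the following order.
\begin{enumerate}[(i)]
\item Using \eqref{eq:loss}, choose $\varepsilon\le\eta_0$ and then $\ell$ so that $|U_{k-1}\setminus E_k|\le2^{-k-1}\eta$. Since $E_j\subset U_j$, this gives $|B\setminus\bigcap_{j\le k}E_j|\le\eta/2$.
\item Choose $w$ so that \eqref{eq:weight} holds and the lower bounds in \eqref{eq:onestep} and \eqref{eq:weight} exceed $k+1$.
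\item Choose $a\le\kappa w^2/(2\Lambda)$ so small that $t_k\le1/k$, that $\|\psi_k-\psi_{k-1}\|_{C^k(B_k)}\le2^{-k}$, and that $\psi_k-\psi_{k-1}\le2^{-k}\delta_j(1+\|x\|^2)$ for every $j<k$.
\item Choose $\delta_k>0$ so that \eqref{eq:close} with $\delta=\delta_k$ makes \eqref{eq:stab} at most $2^{-k-1}\eta$.
\end{enumerate}

\paragraph{Conclusion.}
The $\psi_k$ increase to a convex function $\phi$, and converge to it in $C^\infty_{\rm loc}$. For all $j$ and $k$, $\phi$ is the sum of a convex function and a positive multiple of the term $P(kx_j)$ from stage $k$. On any given segment one of these terms is not affine, so $\phi$ is strictly convex. Also $\nabla^2\phi=A$ on $\bigcap_kU_k$.

By (iii), $\phi$ satisfies \eqref{eq:close} at each stage. By (ii), (iv) and Markov's inequality, the quotient in \eqref{eq:blow} exists and is at least $k$ on a set $F_k\subset E_k$ with $|E_k\setminus F_k|\le2^{-k-1}\eta$. This proves (a), with $E:=\bigcap_kF_k$.

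For (b), consider the Banach space of functions $\rho$ that vanish outside $B$ and have finite norm $\sup_{x\ne y}|\rho(x)-\rho(y)|/\omega(\|x-y\|)$. On this space, define the continuous linear forms
\[
J_k(\rho):=\frac1{t_k}\int\rho\,\partial_2(\phi_{t_k}-\phi)\,dx.
\]
The $\zeta_k$ are bounded in norm by \eqref{eq:zeta}, while $J_k(\zeta_k)\to\infty$ by (ii) and (iv). By the uniform boundedness principle, $J_k(\rho)$ is unbounded for some $\rho$. The same is then true for its positive or its negative part, which we normalize.

For the last assertion, repeat the construction with $\beta=\beta_0$, omitting Step 3 and the $C^k$ bounds. Now $m(Y)=\beta_0(2Y)$, so $m'(Y)=2-4z$ and \eqref{eq:gap} still holds. The added terms are piecewise affine. We can therefore define $U_k$ by removing from $U_{k-1}$ only the hyperplanes where they have kinks, keeping the definition of $E_k$. Each $U_k$ then has full measure in $B$, so $|B\setminus F_k|\le2^{-k}\eta$. By the Borel--Cantelli lemma, a.e. $x\in B$ lies in $F_k$ for all large $k$.
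\end{proof}

\section{The velocity field}\label{sec:velocity}

Proposition~\ref{prop:counter} rules out computing the derivative of $\nu_t$ by differentiation under the integral sign. We obtain it by an integration by parts instead. Recall that an integrable function $\rho$ is in $BV$ if its distributional gradient $D\rho$ is a finite measure.

\begin{proposition}\label{prop:velocity}
Let $\phi:\bR^d\to\bR$ be convex, $h\in C_c(\bR^d)$, and $G=G(x,p)\in C^2(\bR^d\times\bR^d)$.
\begin{enumerate}[(a)]
\item The limit $v:=\lim_{t\downarrow0}(\phi_t-\phi)/t$ exists everywhere. If $p\in\partial\phi(x)$ and the set $F:=\{y:p\in\partial\phi(y)\}$ is bounded, then
\[
v(x)=\sup\{a(x):\ a\text{ affine},\ a\le h\text{ on }F\}.
\]
\item Let $0\le\rho\in BV(\bR^d)$ have compact support. Then $\Sigma:=\dive\big(\rho\,\nabla_pG(\cdot,\nabla\phi)\big)$ is a finite measure and, as $t\downarrow0$,
\[
\int G(x,\nabla\phi_t)\rho\,dx=\int G(x,\nabla\phi)\rho\,dx-t\int v\,d\Sigma+o(t).
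\]
\item Let $\phi$ be strictly convex, $h\in C_c^1$, and $G$ bounded. Let $\mu$ be a probability measure with a density in $BV_{\rm loc}$. Then
\[
\frac{d}{dt}\Big|_{t=0}\int G(x,\nabla\phi_t)\,d\mu=\int\big\langle\nabla_pG(x,\nabla\phi),\nabla h\big\rangle\,d\mu.
\]
In particular, $\partial_t\nu_t|_{t=0}+\dive(V\nu_0)=0$ in the sense of distributions, with $V:=\nabla h\circ(\nabla\phi)^{-1}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Set $v_t:=(\phi_t-\phi)/t$ for $t>0$. This function is locally Lipschitz, and $|v_t|\le M$.

\paragraph{1) The values.}
For $0<t<s$, the function $(1-t/s)\phi+(t/s)\phi_s$ is a convex minorant of $\phi+th$. So $v_s\le v_t$, and $v_t$ increases to a bounded Borel function $v$ as $t\downarrow0$.

To identify $v(x)$, subtract an affine function so that $\phi\ge0$ and $F=\{\phi=0\}$. The convex function $\phi_t/t$ is at most $h$ on $F$, and so is any affine function supporting it at $x$. Hence $v(x)$ is at most the supremum in (a). Conversely, let $a$ be affine with $a<h$ on $F$. Then $a\le h$ on an open neighborhood of $F$. Outside this neighborhood $\phi(y)\ge c(1+\|y\|)$ for some $c>0$, since $\phi$ is convex and $F$ is compact. Thus $ta\le\phi+th$ for small $t>0$, and $v(x)\ge a(x)$. This proves (a).

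\paragraph{2) Integration by parts.}
Let $L$ be a common Lipschitz constant of the $\phi_t$, $0\le t\le1$, on a neighborhood of the support of $\rho$. Let $\rho_n$ and $u_n$ be mollifications of $\rho$ and $\phi_t$. Then
\[
0\le\int\rho_n\Delta u_n=-\int\langle\nabla\rho_n,\nabla u_n\rangle\le L\,|D\rho|(\bR^d).
\]
Convexity gives $\|\nabla^2u_n\|\le\Delta u_n$, so
\[
\big|\dive\big(\rho_n\nabla_pG(\cdot,\nabla u_n)\big)\big|\le C\big(\|\nabla\rho_n\|+\rho_n+\rho_n\Delta u_n\big).
\]
The right-hand side is bounded in $L^1$, and the vector fields converge in $L^1$. Taking $t=0$, we see that $\Sigma$ is a finite measure. The choice $G=\|p\|^2/2$ shows the same for $\Sigma_0:=\dive(\rho\nabla\phi)$. By mollification, both measures can be tested against locally Lipschitz functions.

If $\zeta\ge0$ is locally Lipschitz, then
\[
\int\rho_n\langle\nabla\zeta,\nabla u_n\rangle=-\int\zeta\rho_n\Delta u_n-\int\zeta\langle\nabla\rho_n,\nabla u_n\rangle\le L\int\zeta\|\nabla\rho_n\|.
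\]
Since $\|\nabla\rho_n\|$ is at most the mollification of $|D\rho|$, we obtain in the limit
\begin{equation}\label{eq:oneside}
\int\rho\langle\nabla\zeta,\nabla\phi_t\rangle\,dx\le L\int\zeta\,d|D\rho|.
\end{equation}

\paragraph{3) The quadratic term is negligible.}
Let $I(t):=\int\rho\|\nabla\phi_t-\nabla\phi\|^2\,dx$. Fix $s\in(0,1)$. For $0<t<s$, write $v_t=v_s+\zeta$, where $0\le\zeta\le v-v_s$. By \eqref{eq:oneside},
\begin{align*}
\frac{I(t)}t&=\int\rho\langle\nabla v_s,\nabla\phi_t-\nabla\phi\rangle\,dx+\int\rho\langle\nabla\zeta,\nabla\phi_t\rangle\,dx+\int\zeta\,d\Sigma_0\\
&\le\int\rho\langle\nabla v_s,\nabla\phi_t-\nabla\phi\rangle\,dx+\int(v-v_s)\,d\big(L|D\rho|+|\Sigma_0|\big).
\end{align*}
The first integral tends to $0$ as $t\downarrow0$, by dominated convergence. The second tends to $0$ as $s\downarrow0$, because $v_s\to v$ boundedly at every point. Hence $I(t)=o(t)$.

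By Taylor's formula in $p$,
\[
\int\big(G(x,\nabla\phi_t)-G(x,\nabla\phi)\big)\rho\,dx=t\int\rho\langle\nabla_pG(x,\nabla\phi),\nabla v_t\rangle\,dx+O(I(t))=-t\int v_t\,d\Sigma+o(t).
\]
Dominated convergence gives (b).

\paragraph{4) The strictly convex case.}
Here each set $F$ is a point, so $v=h$. We first show that $\phi_t=\phi$ outside a fixed ball for small $|t|$. Let $h$ be supported in $B_R$, and set
\[
c:=\min\Big\{\phi(z)+\phi(z')-2\phi\big(\tfrac{z+z'}2\big):\ \|z\|\le R,\ \|z-z'\|=1\Big\}>0.
\]
Let $\|y\|\ge R+1$, let $a$ be an affine function supporting $\phi$ at $y$, and put $g:=\phi-a\ge0$. For $z\in B_R$, take $z'\in[z,y]$ at distance $1$ from $z$. Since $g$ is convex and $g(y)=0$, we have $g(z')\le g(z)$. So $c\le g(z)+g(z')\le2g(z)$. If $|t|M\le c/2$, it follows that $a\le\phi+th$ everywhere, and therefore $\phi_t(y)=\phi(y)$.

We may thus multiply the density of $\mu$ by a smooth cutoff equal to $1$ on $B_{R+2}$. Applying (b) to $h$ and to $-h$ gives the two-sided derivative $-\int h\,d\Sigma$. This is the integral in (c). The last assertion is the case where $G$ depends only on $p$, since $\nabla\phi$ is injective on its domain.
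\end{proof}

\section{Conclusion}\label{sec:ccl}

At a regular point, the validity of \eqref{eq:goal} for all $C^1$ or all $C^{1,\alpha}$ test functions is decided by the subgradients of $\phi$ on cells of at most $d+1$ points. Strict convexity and smoothness together do not guarantee it almost everywhere once $d\ge2$. The velocity field of $\nabla\phi_t\#\mu$ is nevertheless the expected one for every strictly convex $\phi$, provided that the density of $\mu$ has locally bounded variation.

For the class $C_c^2$ itself, we have shown that $\Omega_1(t)=o(t)$ is sufficient and that $\Omega_1(t)=O(t)$ is necessary. We do not know the exact condition between these two.

\end{document}
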